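# On the Price of a Linear Read-Out in Set Pooling Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bueno and Hylton proved that PointNet is universal for Hausdorff-continuous functions with one nonlinear layer before the pooling and one after it. We show that the second of these layers can be removed, and we determine the cost for their own example, the diameter. Consider point clouds of arbitrary size in the unit ball of $\mathbb R^d$, with $d\ge2$ fixed. With the layer, a ReLU network of size $O(\epsilon^{-(d+3)/2})$ approximates the diameter to uniform error $\epsilon$. With a linear read-out, the optimal number of pooled channels is
$$\exp\big(\Theta(\epsilon^{-(d-1)/4})\big).$$
The lower bound allows arbitrary weights and arbitrary point features. We also treat clouds of at most $k$ points, where $k$ exceeds a constant depending on $d$ and $k\le\epsilon^{-a}$ for a fixed $a<(d-1)/2$. There the logarithm of the optimal width has order $\min\{k\log(1/\epsilon),\sqrt k\log^{3/2}(1/\epsilon)\}$. Finally, we characterize the pairs of continuous activations for which the shallow architectures of Bueno and Hylton are universal.

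## 1 Introduction

A *PointNet* [13] evaluates learned features at every point of a cloud, keeps the largest value of each feature, and hands the result to a second network:
$$\psi(A)=\rho\Big(\max_{a\in A}\varphi(a)\Big).$$
*DeepSets* [22] does the same with a sum, and *normalized-DeepSets* with an average.

Bueno and Hylton [4] showed that, on clouds of unbounded size in a compact domain, PointNet approximates exactly the functions that are uniformly continuous in the Hausdorff metric. One of their aims was to make the universal architecture minimal. They reach one hidden layer in $\varphi$ and one in $\rho$, both with non-polynomial activations. Their example of a function accessible to PointNet, but not to normalized-DeepSets, is the diameter.

We ask how much more of the architecture can be removed, and at what price. Call a PointNet **linear** if $\rho$ is linear. We work in the unit ball of a fixed dimension $d\ge2$ and measure error uniformly.

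**Minimal Universality:** Linear PointNets are already universal (Theorem 3.1). More generally, either activation in [4] may be a polynomial, provided the other is not, the inner one is not affine and the outer one is not constant. For normalized-DeepSets neither hypothesis can be weakened (Theorem 3.2).

**A Sharp Depth Separation:** The architecture of [4] approximates the diameter with size polynomial in $1/\epsilon$ (Proposition 3.3). For linear PointNets, $\exp(\Theta(\epsilon^{-(d-1)/4}))$ channels are necessary and sufficient (Theorem 4.1). The gap occurs for one fixed Lipschitz function, already in the plane, and no amount of depth before the pooling reduces it.

**The Role of Cardinality:** For each fixed $k\ge k_0(d)$, the optimal linear width on clouds of at most $k$ points is $\epsilon^{-\Theta(k)}$. The exponent changes form when $k$ passes $\log(1/\epsilon)$ and saturates by $k=\epsilon^{-(d-1)/2}$. Our bounds on the logarithm of the width match up to constants, except when $k$ is below the saturation point by a subpolynomial factor. There they differ by at most $O(\log^{3/2}(1/\epsilon))$.

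**Other Read-Outs:** The lower bound survives an arbitrary nonlinearity on each pooled channel. It also holds for polynomial read-outs of fixed degree (Theorem 4.2).

**Related work.** Universality across cardinalities is developed further in [21]. The lower bounds of [19, 20] concern the pooled dimension when the decoder is unrestricted, and are polynomial in the input size. Bhattacharyya [3] obtains nearly linear parameter lower bounds for DeepSets with noisy sums from communication complexity. Zweig and Bruna [23] separate DeepSets from pairwise networks exponentially, assuming analytic activations.

The closest work on neural networks is that of Cohen and Shashua [8]. They study shallow convolutional networks with max-pooling and a linear output. With unshared weights they prove universality on finite grids, and they separate these networks from deep ones by matrix rank. We use their observation that a pooled maximum has low rank. Theorem 3.1 is close to Choquet's theorem that hitting probabilities determine a random set [7].

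After discretization, linear PointNets become sparse polynomials in the De Morgan basis. Chattopadhyay, Dahiya and Lovett [6] relate the logarithms of exact and approximate sparsity polynomially for Boolean functions, which does not determine sharp exponents. Set disjointness is known to embed in approximate diameter (see, e.g., [11]). That embedding and Razborov's bound [14] offer another route to our lower bound for unbounded cardinality.

The main new steps are the matching construction and the lower bound for small clouds. The construction adapts the recursive amplification of Aaronson and Ambainis [1], and uses convexity to make each step of the recursion cheap. The lower bound follows the strategy of lifting polynomial degree to matrix norms [14, 15, 16], with a gadget built from two nearby circular arcs. Fourier analysis was applied to a related half-plane problem in [2].

## 2 Preliminaries

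Short proofs appear in the text and the others in the appendix.

### 2.1 Spaces and Families of Networks

Let $\Omega$ be the closed unit ball of $\mathbb R^d$, $d\ge2$. Implied constants may depend on $d$. Let $\mathcal K(\Omega)$ be the compact metric space of nonempty compact subsets of $\Omega$, with the Hausdorff metric $d_H$. Let $\mathcal F^{\le k}$ consist of its sets with at most $k$ points; for $k=\infty$ this means all finite sets. The function $\mathrm{Diam}(A)=\max_{x,y\in A}|x-y|$ is 2-Lipschitz for $d_H$.

Write $\mathrm{Max}_f(A)=\max_{x\in A}f(x)$. For continuous $\sigma,\tau:\mathbb R\to\mathbb R$, following [4], let $\mathcal N^\sigma$ be the span of the functions $x\mapsto\sigma(w\cdot x+b)$, and put
$$\mathcal N^\sigma_{\rm Max}=\mathrm{span}\{\mathrm{Max}_f: f\in\mathcal N^\sigma\},\qquad \mathcal N^{\sigma|\tau}_{\rm Max}=\mathrm{span}(\tau\circ\mathcal N^\sigma_{\rm Max}).$$
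The class $\mathcal N^{\sigma|\tau}_{\rm Ave}$ is defined likewise from $\mathrm{Ave}_f(\mu)=\int f\,d\mu$. Its domain is the space $\mathcal P(\Omega)$ of probability measures with the Wasserstein metric.

A *linear PointNet of width $m$* is a function $G=\sum_{i=1}^m c_i\mathrm{Max}_{f_i}$ with continuous $f_i$. Define
$$W(\epsilon,k)=\text{the least width of a linear PointNet with }\sup_{\mathcal F^{\le k}}|G-\mathrm{Diam}|<\epsilon .$$
If $\sigma$ is not a polynomial, then $\mathcal N^\sigma$ is dense in $\mathcal C(\Omega)$ [12]. Since $|\mathrm{Max}_f-\mathrm{Max}_{f'}|\le\sup|f-f'|$, requiring $f_i\in\mathcal N^\sigma$ does not change $W$.

### 2.2 Miss Functions and Weight

Fix $0<\epsilon\le1/3$ and a maximal $\epsilon$-separated set $V\subset\Omega$. Every point of $\Omega$ is within $\epsilon$ of $V$. Comparing volumes shows that $|V|\le(3/\epsilon)^d$ and that a ball of radius $2\epsilon$ contains at most $5^d$ points of $V$.

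For $S\subseteq V$, the *miss function* on nonempty sets $B\subseteq V$ is
$$\chi_S(B)=\mathbf 1[B\cap S=\varnothing].$$
Miss functions span all functions of $B$, because the indicator of $B=B_0$ is $\chi_{V\setminus B_0}\prod_{v\in B_0}(1-\chi_{\{v\}})$. Define the *weight*
$$\mathrm{wt}(g)=\min\Big\{\sum_S|c_S| : g=\sum_S c_S\chi_S\Big\}.$$
This is a norm with $\mathrm{wt}(1)=1$. It is submultiplicative, since $\chi_S\chi_{S'}=\chi_{S\cup S'}$.

For $A\in\mathcal K(\Omega)$ and $s\in[\epsilon,2\epsilon]$, put $A_s=\{v\in V:\mathrm{dist}(v,A)\le s\}$. Then $A_s$ is nonempty, $d_H(A,A_s)\le2\epsilon$, and $|A_s|\le5^d|A|$.

**Lemma 2.1** (Transfer Lemma).

1. *If $g$ is a linear combination of $m$ miss functions, then $\tilde g(A)=\epsilon^{-1}\int_\epsilon^{2\epsilon}g(A_s)\,ds$ is a linear PointNet of width $m$.*
2. *Every $g$ is uniformly within $\epsilon$ of a linear combination of $\lceil4|V|\,\mathrm{wt}(g)^2/\epsilon^2\rceil$ miss functions.*

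*Proof.* (1) Let $u_S(x)$ be $\mathrm{dist}(x,S)/\epsilon-1$ clipped to $[0,1]$, with $u_\varnothing=1$. We have $\chi_S(A_s)=1$ exactly when $\mathrm{dist}(A,S)>s$. Hence $\tilde\chi_S(A)=\min_Au_S=-\mathrm{Max}_{-u_S}(A)$.

(2) This is the standard sampling argument (cf. [10]). Take an optimal representation of $g\ne0$. Draw $S$ with probability $|c_S|/\mathrm{wt}(g)$, and average the stated number of independent copies of $\mathrm{wt}(g)\,\mathrm{sign}(c_S)\chi_S$. By Hoeffding's inequality, the error at a given $B$ exceeds $\epsilon$ with probability at most $2e^{-2|V|}$. A union bound over fewer than $2^{|V|}$ sets finishes the proof. $\square$

## 3 Universality Results

### 3.1 Removing the Hidden Layer after Pooling

**Theorem 3.1** (Linear-UAT). *If $\sigma$ is continuous and not a polynomial, then $\mathcal N^\sigma_{\rm Max}$ is dense in $\mathcal C(\mathcal K(\Omega))$.*

*Proof.* Given $F\in\mathcal C(\mathcal K(\Omega))$, let $g$ be its restriction to subsets of $V$. The linear PointNet $\tilde g$ differs from $F$ by at most the modulus of continuity of $F$ at $2\epsilon$. Approximate its features by members of $\mathcal N^\sigma$ and let $\epsilon\to0$. $\square$

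The linear combinations *before* the pooling cannot be removed. The ball and its boundary have the same projection onto every line, so pooled single neurons $\sigma(w\cdot x+b)$ never distinguish them.

**Theorem 3.2** (Activation Criterion). *Let $\sigma,\tau$ be continuous.*

1. *$\mathcal N^{\sigma|\tau}_{\rm Max}$ is dense in $\mathcal C(\mathcal K(\Omega))$ iff $\sigma$ is not affine, $\tau$ is not constant, and at least one of them is not a polynomial.*
2. *$\mathcal N^{\sigma|\tau}_{\rm Ave}$ is dense in $\mathcal C(\mathcal P(\Omega))$ iff neither is a polynomial.*

*Proof.* When neither is a polynomial, both classes are dense by [4, Theorem 3.3]. For the other cases of (1), note that the translates of a polynomial of degree $n$ span all polynomials of degree at most $n$.

Suppose $\tau$ is a nonconstant polynomial and $\sigma$ is not a polynomial. Since $\mathcal N^\sigma_{\rm Max}$ contains the constants, it is contained in $\mathcal N^{\sigma|\tau}_{\rm Max}$, and Theorem 3.1 applies.

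Suppose $\sigma$ is a polynomial of degree at least two and $\tau$ is not a polynomial. Then $\mathcal N^\sigma$ contains the constants and every $-|x-p|^2$. The pooled functions $-\mathrm{dist}(p,A)^2$ separate compact sets. Now apply [4, Theorem 3.1] (see also [18]): if a family $S$ of continuous functions on a compact Hausdorff space separates points and contains a nonzero constant, then $\mathrm{span}(\tau\circ\mathrm{span}\,S)$ is dense.

For necessity in (1), an affine $\sigma$ sees only the convex hull, and a constant $\tau$ gives only constants. If both are polynomials, the restrictions to singletons are polynomials of bounded degree.

For necessity in (2), a polynomial $\sigma$ sees only finitely many moments, which do not determine a measure. A polynomial $\tau$ gives polynomials of bounded degree in $s$ along the segment $(1-s)\delta_p+s\delta_q$, $p\neq q$. $\square$

### 3.2 The Diameter with One Hidden Layer after Pooling

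Let $\mathcal T=\epsilon\mathbb Z\cap[0,2]$. All our constructions start from
$$0\le\epsilon\sum_{t\in\mathcal T}\mathbf 1[\mathrm{Diam}>t]-\mathrm{Diam}\le\epsilon. \tag{1}$$

**Proposition 3.3.** *Some member of $\mathcal N^{\rm ReLU|ReLU}_{\rm Max}$ is within $4\epsilon$ of $\mathrm{Diam}$ on $\mathcal K(\Omega)$ and has $O(\epsilon^{-(d+3)/2})$ neurons and nonzero parameters, with all parameters of magnitude at most $4$.*

*Proof.* Take a $\sqrt\epsilon$-net of the unit sphere with $O(\epsilon^{-(d-1)/2})$ points. For $u$ in the net, $a\in\epsilon\mathbb Z\cap[-2,2]$ and $t\in\mathcal T$, let
$$f(x)=(u\cdot x-a)_+,\qquad f'(x)=(a-t-u\cdot x)_+ .$$
These are never positive at the same point, so
$$Z_t:=\sum_{u,a}\big(\mathrm{Max}_f+\mathrm{Max}_{f'}-\mathrm{Max}_{f+f'}\big)=\sum_{u,a}\min\{\mathrm{Max}_f,\mathrm{Max}_{f'}\}.$$
If $\mathrm{Diam}(A)\le t$, then $Z_t(A)=0$. If $\mathrm{Diam}(A)\ge t+4\epsilon$, then $A$ has width at least $t+3\epsilon$ in some direction $u$ of the net. Choosing $a$ with $\max_{x\in A}u\cdot x-a\in[\epsilon,2\epsilon)$ gives $Z_t(A)\ge\epsilon$. Hence $\sum_t[(Z_t)_+-(Z_t-\epsilon)_+]$ lies between $\mathrm{Diam}-4\epsilon$ and $\mathrm{Diam}+\epsilon$. $\square$

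## 4 Limitations of Linear PointNets

Put
$$N=\epsilon^{-(d-1)/2},\qquad L=\log(1/\epsilon),\qquad \kappa=\min\{k,N\},\qquad \ell=1+\log(N/\kappa),$$
$$\Lambda=\min\{\kappa\ell,\ \sqrt\kappa\,\ell^{3/2}\}.$$

**Theorem 4.1** (Width of the Diameter). *There are $c,C,k_0,\epsilon_0>0$, depending only on $d\ge 2$, such that for $\epsilon\le\epsilon_0$ and $k_0\le k\le\infty$,*
$$c\,\Lambda\ \le\ \log W(\epsilon,k)\ \le\ C\min\{kL,\ \sqrt k\,L^{3/2},\ \sqrt N\}.$$
*In particular, for each fixed $\gamma\in(0,1)$, with constants depending on $d$ and $\gamma$,*
$$\log W(\epsilon,k)\asymp\begin{cases}k\log(1/\epsilon), & k_0\le k\le L,\\ \sqrt k\,\log^{3/2}(1/\epsilon), & L\le k\le N^{1-\gamma},\\ \epsilon^{-(d-1)/4}, & N\le k\le\infty.\end{cases}$$

To see where the last exponent comes from, observe that testing $\mathrm{Diam}>t$ is a search over about $N$ directions. A Chebyshev polynomial of degree about $\sqrt N$ performs such a search. However, a direct test of one direction must locate a supporting hyperplane to precision $\epsilon$, and multiplying these tests puts an extra logarithm in the exponent.

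We avoid this by searching a tree of directions. Near a diametral direction, the two opposite support functions are convex and have a nearly linear sum, so each is nearly determined by a few of its values. Each step down the tree then needs only a bounded amount of new information. Appendix B gives the construction.

The lower bound holds for a larger class of networks.

**Theorem 4.2** (Fan-In Lower Bound). *There are $c,k_0,\epsilon_0>0$, depending only on $d\ge 2$, with the following property. Let $\epsilon\le\epsilon_0$ and $k_0\le k\le\infty$. Suppose*
$$G=\sum_{i=1}^m\rho_i\big(\mathrm{Max}_{f_{i1}},\dots,\mathrm{Max}_{f_{ir}}\big)$$
*is within $\epsilon$ of $\mathrm{Diam}$ on $\mathcal F^{\le k}$, where the $f_{ij}$ and $\rho_i$ are arbitrary real functions. Then*
$$\log m+(rd+2)\log(3/\epsilon)\ge c\,\Lambda .$$

The case $r=1$ covers a separate activation on each channel. Bueno and Hylton note that average-pooling can skip the linear mixing of pooled channels [4, Appendix C]. For max-pooling, skipping it turns the polynomial size of Proposition 3.3 into at least $\exp(\Omega(\sqrt N))$. A polynomial read-out of degree $r$ on $m$ channels is a sum of at most $(m+1)^r$ terms of fan-in $r$, so the same conclusion holds for every fixed degree.

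The idea of the proof is to split a cloud into two halves. As a function of the two halves, $G$ has small rank. We then place many nearly antipodal pairs, each at one of two slightly different distances. Because circles are curved, a low-rank function can barely tell the two distances apart. Its expected value is therefore close to a low-degree polynomial in the choices, while the expected diameter is not. Appendix A gives the details.

*Proof of Theorem 4.1.* Apply Theorem 4.2 with $r=1$. If $\kappa\le\sqrt N$, then $\ell\ge L/4$ and $\Lambda\ge\sqrt\kappa\,L/4$. Otherwise $\Lambda\ge N^{1/4}$. In either case, increasing $k_0$ and decreasing $\epsilon_0$ makes $(d+2)\log(3/\epsilon)\le c\Lambda/2$. This proves the lower bound.

Propositions B.2 and C.1 give a function $g$ that is within $4\epsilon$ of $\mathrm{Diam}$ on subsets of $V$ with at most $5^dk$ points, and satisfies
$$\log\mathrm{wt}(g)=O\big(\min\{kL,\sqrt kL^{3/2},\sqrt N\}\big).$$
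Apply part (2) and then part (1) of Lemma 2.1. Since $\mathrm{Diam}$ is 2-Lipschitz, the resulting linear PointNet has error at most $9\epsilon$ on $\mathcal F^{\le k}$. The logarithm of its width is at most $2\log\mathrm{wt}(g)+O(L)$. Replacing $\epsilon$ by $\epsilon/10$ proves the upper bound.

Finally, $\ell\asymp L$ in the first two regimes, and $\ell=1$ in the third. $\square$

## 5 Conclusion

The hidden layer after max-pooling is unnecessary for universality. For the diameter of arbitrary clouds in fixed dimension $d\ge2$, removing it raises the required width from polynomial in $1/\epsilon$ to $\exp(\Theta(\epsilon^{-(d-1)/4}))$. Two ranges remain open. We prove no lower bound for $k<k_0$. When $k<N$ and $k=N^{1-o(1)}$, our bounds on $\log W$ can differ by a factor of order $L^{3/2}$.

# Appendix

We write $T_D$ for the Chebyshev polynomial of degree $D$. For $y\ge0$ it satisfies
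$$1+D^2y\le T_D(1+y)\le e^{D\sqrt{2y}}.$$
Among polynomials of degree at most $D$ bounded by $1$ on $[-1,1]$, it has the largest absolute value at every real point outside that interval.

We also use *symmetrization*: averaging a polynomial of degree $D$ on $\{0,1\}^n$ over inputs of Hamming weight $j$ gives a polynomial in $j$ of degree at most $\min\{D,n\}$.

## A The Fan-In Lower Bound

The following lemma adapts an argument of [5]. Put $p_0=1/6400$.

**Lemma A.1.** *There are absolute constants $c_0,\delta_0,n_0>0$ with the following property. Let $n\ge n_0$, $0<\delta\le\delta_0$ and $p_0\le p<1$. If a real polynomial $q$ satisfies $|q(j)-(1-p)^j|\le\delta$ for $j=0,\dots,n$, then*
$$\deg q>c_0\min\{n,\sqrt{n\log(1/\delta)}\}.$$

*Proof.* The Coppersmith–Rivlin theorem [9] gives absolute constants $a,b$ such that a polynomial of degree $D\le n'$, bounded by $1$ in absolute value on $\{0,\dots,n'\}$, is bounded by $ae^{bD^2/n'}$ on $[0,n']$.

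Let $h=\min\{\log(1/\delta),p_0n/4\}$. We can make $h$ as large as we wish through $\delta_0$ and $n_0$. Let $j_0=\lceil h/p_0\rceil\le2h/p_0\le n/2$. Then $q(0)\ge1/2$, while $|q(j)|\le2e^{-h}$ at the integers of $[j_0,n]$.

Suppose $D=\deg q\le c\sqrt{nh}$, where $c\le1/2$. Then $D\le n-j_0$, so $|q|\le2ae^{-h+2bc^2h}$ on $[j_0,n]$. Extrapolating to $0$ multiplies this bound by at most
$$T_D\Big(1+\frac{2j_0}{n-j_0}\Big)\le e^{4D\sqrt{h/(p_0n)}}\le e^{4ch/\sqrt{p_0}}.$$
For a small absolute $c$ we obtain $1/2\le2ae^{-h/2}$, which is false for large $h$. So $D>c\sqrt{nh}$, and we may take $c_0=c\sqrt{p_0}/2$. $\square$

*Proof of Theorem 4.2.*

**Step 1: parameters.** By sphere packing, there is $c_1=c_1(d)\le1/100$ with the following property. For each $n\ge1$ and $\theta=c_1n^{-1/(d-1)}$, there are unit vectors $e_0,\dots,e_n$ with $|e_i\pm e_j|\ge5\theta$ for $i\ne j$. Take
$$n=\lfloor c_2\kappa\rfloor,\qquad \eta=\sqrt\epsilon/\theta=c_1^{-1}(n/N)^{1/(d-1)},\qquad \omega=\eta\theta^2=\epsilon/\eta .$$
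Here $c_2=c_2(d)\le1/4$ is chosen small enough that
$$\eta\le\min\Big\{\frac{\delta_0}4,\frac1{32\pi}\Big\}\,e^{-\ell/(d-1)}. \tag{2}$$
Choose $k_0$ and $\epsilon_0$ so that $n\ge\max\{n_0,1\}$ and $2n+2\le k$.

**Step 2: the clouds.** Let $\mathbb T=(\mathbb R/10\mathbb Z)\times(\mathbb R/\mathbb Z)$ carry the uniform probability measure, and view $\Box=[-\frac14,\frac14]^2$ as a subset of $\mathbb T$. Choose unit vectors $e_i'\perp e_i$. For $x\in\Box$ put
$$a_i^\pm(x)=\pm\tfrac12e_i+\theta x_1e_i'+\theta^2x_2e_i .$$
For $\mathbf x=(x^1,\dots,x^n)$ and $\mathbf y=(y^1,\dots,y^n)$ in $\mathbb T^n$, define
$$X=\{\pm\tfrac12e_0\}\cup\{a_i^+(x^i):x^i\in\Box\},\qquad Y=\{\pm\tfrac12e_0\}\cup\{a_i^-(y^i):y^i\in\Box\}.$$
Each point with index $i$ has squared norm at most $\frac14+\frac12\theta^2$ and is within $\theta/2$ of one of $\pm e_i/2$. Two points $a,a'$ with different indices therefore satisfy $|a+a'|\ge\frac32\theta$. Hence
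$$|a-a'|^2=2|a|^2+2|a'|^2-|a+a'|^2\le1 .$$
So $\mathrm{Diam}(X\cup Y)$ is the maximum of $1$ and the distances $|a_i^+(x^i)-a_i^-(y^i)|$, taken over the indices with $x^i,y^i\in\Box$.

**Step 3: two arcs.** For $z\in\{0,1\}$ and $|s|\le5$, let
$$t_z=1+z\omega,\qquad \Gamma_z(s)=\theta^{-2}\Big(\sqrt{t_z^2-\theta^2s^2}-1\Big),\qquad \gamma_z(s)=(s,\Gamma_z(s)).$$
Since $\theta\le1/100$, direct calculation gives
$$-s^2\le\Gamma_0(s)\le0,\qquad 0\le\Gamma_1-\Gamma_0\le2\eta,\qquad |\Gamma_z''|\ge1/t_z\ge\tfrac12 . \tag{3}$$
Draw $x$ uniformly from $\mathbb T$ and $s$ uniformly from $[-5,5]$, independently, and set $y=x-\gamma_z(s)$ in $\mathbb T$. Call the law of $(x,y)$ $\mu_z$. Both of its marginals are uniform.

Suppose $x,y\in\Box$. Then $x_1-y_1\equiv s\pmod{10}$ forces $x_1-y_1=s$. Thus $|s|\le\frac12$ and $|\Gamma_z(s)|\le\frac14$, which forces $x_2-y_2=\Gamma_z(s)$ as well. It follows that $|a_i^+(x)-a_i^-(y)|=t_z$ exactly.

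Let $p=\mu_1(\Box\times\Box)<1$. The event $x\in[-\frac18,\frac18]^2$, $|s|\le\frac18$ implies $x,y\in\Box$, so $p\ge\frac1{160}\cdot\frac1{40}=p_0$. For $\mathbf z\in\{0,1\}^n$, draw the pairs $(x^i,y^i)$ independently from $\mu_{z_i}$. By Step 2,
$$\mathbb E_{\mathbf z}\,\mathrm{Diam}(X\cup Y)=1+\omega-\omega(1-p)^{|\mathbf z|}, \tag{4}$$
where $|\mathbf z|$ is the Hamming weight.

**Step 4: Fourier coefficients of the arcs.** For $\xi\in\frac1{10}\mathbb Z\times\mathbb Z$, let
$$\lambda_z(\xi)=\frac1{10}\int_{-5}^5e^{2\pi\mathrm i\,\xi\cdot\gamma_z(s)}ds,\qquad\Delta=\lambda_1-\lambda_0 .$$
If $\xi_2=0$, then $\Delta(\xi)=0$.

Otherwise we use van der Corput's lemma [17, Chapter VIII, Proposition 2]: a smooth real phase with $|\phi''|\ge A$ on an interval has $|\int e^{\mathrm i\phi}|\le8A^{-1/2}$. By (3) we may take $A=\pi|\xi_2|$, which gives $|\lambda_z(\xi)|\le\frac12|\xi_2|^{-1/2}$. Using (3) again,
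$$|\Delta(\xi)|\le\min\{4\pi\eta|\xi_2|,\ |\xi_2|^{-1/2}\}\le(4\pi\eta)^{1/3}.$$
Put $\beta=2(4\pi\eta)^{1/3}$. By (2), $\beta\le e^{-\ell/(3d-3)}$. In both cases,
$$|\lambda_0(\xi)|+|\Delta(\xi)|/\beta\le1. \tag{5}$$

**Step 5: low rank gives low degree.** Round every point of $X$ and $Y$ to a nearest point of $V$, breaking ties in a fixed order. Call the results $\hat X$ and $\hat Y$, and put $M(\mathbf x,\mathbf y)=G(\hat X\cup\hat Y)$. The union has at most $k$ points, so
$$|M-\mathrm{Diam}(X\cup Y)|\le3\epsilon,\qquad|M|\le3. \tag{6}$$
The $i$-th term of $G$ depends on $\mathbf x$ only through $(\mathrm{Max}_{f_{ij}}(\hat X))_{j\le r}$. This vector takes at most $|V|^r$ values. Hence the kernel $M$ has rank at most $R=m|V|^r$.

Take a singular value decomposition $M=\sum_{l\le R}\varsigma_lu_l(\mathbf x)v_l(\mathbf y)$, with real orthonormal systems in $L^2(\mathbb T^n)$. Then $\sum_l\varsigma_l\le\sqrt R\,\|M\|_2\le3\sqrt R$. The kernel is a finite matrix indexed by $\hat X$ and $\hat Y$, so the decomposition holds whenever each of these takes a value of positive probability. Since the marginals are uniform, it holds almost surely under every $\mathbf z$.

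Apply Parseval's identity to $u_l$ and a translate of $v_l$, and then average over the arc parameters. This gives
$$\mathbb E_{\mathbf z}M=\sum_{\boldsymbol\xi}w_{\boldsymbol\xi}\prod_{i=1}^n\big(\lambda_0(\xi^i)+z_i\Delta(\xi^i)\big),\qquad w_{\boldsymbol\xi}=\sum_l\varsigma_l\,\hat u_l(\boldsymbol\xi)\overline{\hat v_l(\boldsymbol\xi)} .$$
By Cauchy–Schwarz, $\sum|w_{\boldsymbol\xi}|\le3\sqrt R$. By (5), the terms of degree greater than $D$ in each product have total absolute value at most
$$\sum_{|I|>D}\prod_{i\in I}|\Delta(\xi^i)|\prod_{i\notin I}|\lambda_0(\xi^i)|\le\beta^D\prod_{i=1}^n\big(|\lambda_0(\xi^i)|+|\Delta(\xi^i)|/\beta\big)\le\beta^D.$$
Discard those terms and take real parts. We find that $\mathbb E_{\mathbf z}M$ is within $3\sqrt R\,\beta^D$ of a real polynomial in $\mathbf z$ of degree at most $D$.

**Step 6: conclusion.** Take $D=c_0\min\{n,\sqrt{n\log(1/(4\eta))}\}$, and suppose $3\sqrt R\,\beta^D\le\epsilon$. Then (4), (6) and symmetrization give a polynomial of degree at most $D$ that is within $4\epsilon/\omega=4\eta$ of $(1-p)^j$ for $j=0,\dots,n$. This contradicts Lemma A.1.

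Hence $R>(\epsilon/3)^2\beta^{-2D}$. Using $|V|\le(3/\epsilon)^d$, $n\asymp\kappa$ and (2), we obtain
$$\log m+(rd+2)\log(3/\epsilon)\ge2D\log(1/\beta)\ge c\,\ell\min\{\kappa,\sqrt{\kappa\ell}\}=c\Lambda.\qquad\square$$

## B The Upper Bound for Unbounded Cardinality

All functions in this section are defined on nonempty sets $B\subseteq V$.

**Lemma B.1** (Band Test). *Let $0\le t\le2$ and $0<\delta\le2$. There is a function $Q_{t,\delta}$ with values in $[0,1]$ such that*

- *$Q_{t,\delta}(B)=1$ if $\mathrm{Diam}(B)\le t$;*
- *$Q_{t,\delta}(B)\le1/4$ if $t+\delta\le\mathrm{Diam}(B)\le t+2\delta$;*
- *$\log\mathrm{wt}(Q_{t,\delta})=O(\delta^{-(d-1)/4})$.*

*Proof.*

**Step 1: a tree of directions.** Consider the $d$ faces $\{w\in[-1,1]^d:w_a=1\}$, $a=1,\dots,d$. Every line through the origin meets one of them, and $1\le|w|\le\sqrt d$ on each.

Subdivide each face repeatedly, cutting every side into $64$ parts. Each cube then has $b=64^{d-1}$ children. Stop at the first depth $J$ at which the side $r_0=2\cdot64^{-J}$ satisfies $(d+2)r_0^2<\delta$. Then $J\ge1$ and
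$$\delta\le64^2(d+2)r_0^2,\qquad b^J=O(\delta^{-(d-1)/2}). \tag{7}$$
Leaves have height $0$ and faces have height $J$.

Given $B$, define the convex functions
$$h_\pm(w)=\max_{x\in B}(\pm x\cdot w),\qquad H=h_++h_- .$$
Note that $H(w)\le\mathrm{Diam}(B)|w|$.

The *sample points* of a cube $U$ of side $r$ are its vertices and its center. Its *signature* is the list of the values $\underline h_\pm(w)=r^2\lfloor h_\pm(w)/r^2\rfloor$ at these points. Write $\underline H=\underline h_++\underline h_-$, so that $H-2r^2\le\underline H\le H$. Put $K=2\cdot64^2(d+2)\sqrt d$.

- A cube is *critical* if $\big|\underline H(w)-t|w|\big|\le Kr^2$ at all of its sample points.
- A leaf with center $o$ is *positive* if $\underline H(o)>t|o|$.

Both properties are determined by the signature. If $\mathrm{Diam}(B)\le t$, no leaf is positive.

**Step 2: a set in the band has a critical path.** For $|w'|\ge1$ we have
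$$0\le|w|-\frac{w\cdot w'}{|w'|}\le\frac12|w-w'|^2, \tag{8}$$
because $2(|w||w'|-w\cdot w')\le|w-w'|^2$.

Suppose $t+\delta\le\mathrm{Diam}(B)\le t+2\delta$. Let $w^*$ be a point of a face in the direction of a diametral pair. By (8) and $\mathrm{Diam}(B)\le2$,
$$H(w)\ge\mathrm{Diam}(B)|w|-|w-w^*|^2.$$
So at the sample points of any cube of side $r$ containing $w^*$,
$$\delta-(d+2)r^2\le\underline H(w)-t|w|\le2\delta\sqrt d\le Kr^2 .$$
A leaf containing $w^*$ is therefore positive, and all its ancestors are critical.

**Step 3: a critical signature leaves $O(1)$ possibilities for each child.** Let $U$ be critical, with side $r$ and center $o$. Put $\lambda(w)=t\,w\cdot o/|o|$ and $E=(K+2+d)r^2$. By (8), $|H-\lambda|\le E$ at the sample points.

Convexity gives $H-\lambda\le E$ throughout $U$. It also gives, for $w\in U$,
$$(H-\lambda)(w)\ge2(H-\lambda)(o)-(H-\lambda)(2o-w)\ge-3E .$$
Let $\mathcal I$ denote multilinear interpolation from the vertices of $U$. It reproduces $\lambda$, so $\mathcal IH-H\le4E$. By Jensen's inequality, $\mathcal Ih_+-h_+$ and $\mathcal Ih_--h_-$ are nonnegative. Their sum is $\mathcal IH-H$, so each is at most $4E$. Hence
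$$|h_\pm-\mathcal I\underline h_\pm|\le4E+r^2\quad\text{on }U.$$
The signature of $U$ thus determines $h_\pm$ on $U$ to within $O(r^2)$. The entries of a child's signature are multiples of $(r/64)^2$. So only $O(1)$ signatures of each child are compatible with a given critical signature of $U$.

**Step 4: the recursion and its weight.** Let $\phi(x)=4x(1-x)$, which maps $[0,1]$ into itself. For an integer $i\ge0$, define functions of $B$ with values in $[0,1]$ by
$$P_U^i=\begin{cases}2^{-i}\,\mathbf 1[U\text{ is positive}], & U\text{ a leaf},\\[2pt] \mathbf 1[U\text{ is critical}]\;\phi\Big(b^{-1}\sum_{U'\text{ child of }U}P^i_{U'}\Big), & \text{otherwise.}\end{cases}$$
They all vanish if $\mathrm{Diam}(B)\le t$.

The event $h_\pm(w)<y$ says that $B$ misses a half-space. The indicator $\mathbf 1_{U,\Sigma}$ that $U$ has signature $\Sigma$ is therefore a product of $O(1)$ differences of miss functions, and has weight $O(1)$.

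For each $U$ of height $j$ and each possible signature $\Sigma$, we construct a function $P^i_{U,\Sigma}$ of weight at most $\nu_j$ that equals $P^i_U$ whenever $U$ has signature $\Sigma$. For a leaf, or a noncritical $\Sigma$, a constant in $[0,1]$ works. In particular, we can take $\nu_0=1$. Otherwise set
$$P^i_{U,\Sigma}=\phi\Big(b^{-1}\sum_{U'}\ \sum_{\Sigma'\text{ compatible with }\Sigma}\mathbf 1_{U',\Sigma'}\,P^i_{U',\Sigma'}\Big).$$
By Step 3, the argument of $\phi$ has weight at most $K_1\nu_{j-1}$ for some $K_1=K_1(d)\ge1$. We may therefore take $\nu_j=8K_1^2\nu_{j-1}^2$, which gives $8K_1^2\nu_j=(8K_1^2)^{2^j}$.

A face $\Pi$ has $O(1)$ possible signatures. Summing over them, we get
$$\mathrm{wt}(P^i_\Pi)\le e^{O(2^J)},\quad\text{uniformly in }i. \tag{9}$$

**Step 5: the recursion loses only a constant factor.** Let $B$ lie in the band. For a leaf $U$, put $n_U=\mathbf 1[U\text{ is positive}]$. For other cubes, put $n_U=\mathbf 1[U\text{ is critical}]\sum_{U'}n_{U'}$. By Step 2, some face $\Pi$ has $n:=n_\Pi\ge1$. Choose $i$ with $\sqrt n\le2^i<2\sqrt n$.

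Consider a cube $U$ of height $j$ in the tree of $\Pi$ whose proper ancestors are all critical. Then $n_U\le\min\{n,b^j\}\le\sqrt{nb^j}$. Since $b\ge64$,
$$\alpha_U:=2^{-i}n_U(4/b)^j\le(4/\sqrt b)^j\le2^{-j}.$$
We claim that
$$\alpha_U\prod_{l=1}^j(1-2^{-l-2})\le P^i_U\le\alpha_U .$$
This is clear for leaves and for noncritical cubes. For a critical cube of height $j\ge1$, the children's values $\alpha_{U'}$ average to $\alpha_U/4$. By induction, the argument $x$ of $\phi$ satisfies
$$\frac{\alpha_U}4\prod_{l=1}^{j-1}(1-2^{-l-2})\le x\le\frac{\alpha_U}4\le2^{-j-2}.$$
The claim follows from $\phi(x)=4x(1-x)$.

The product is at least $3/4$, and $4^{-i}n>1/4$. Thus $2^{-i}P^i_\Pi\ge\frac3{16}(4/b)^J$. Define
$$P=\frac1{2d}\sum_\Pi\sum_{i\ge0}2^{-i}P^i_\Pi,\qquad\alpha=\frac3{32d}(4/b)^J .$$
Then $0\le P\le1$ everywhere, $P=0$ when $\mathrm{Diam}\le t$, and $P\ge\alpha$ in the band. By (9), $\mathrm{wt}(P)\le e^{O(2^J)}$.

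**Step 6: final amplification.** Let $D=\lceil\alpha^{-1/2}\rceil$ and
$$Q_{t,\delta}=\left(\frac{T_D(1+\alpha-P)}{T_D(1+\alpha)}\right)^2 .$$
Since $T_D(1+\alpha)\ge2$, this function has the stated values. The recurrence $T_{j+1}(x)=2xT_j(x)-T_{j-1}(x)$ gives $\mathrm{wt}(T_D(g))\le(1+2\,\mathrm{wt}(g))^D$. Therefore, by (7),
$$\log\mathrm{wt}(Q_{t,\delta})=O(2^JD)=O(b^{J/2})=O(\delta^{-(d-1)/4}).\qquad\square$$

**Proposition B.2.** *There is $g$ with $|g-\mathrm{Diam}|\le3\epsilon$ on all nonempty subsets of $V$ and $\log\mathrm{wt}(g)=O(\sqrt N)$.*

*Proof.* For $t\in\mathcal T$ put
$$Q_t=\prod_{j\ge0:\ 2^j\epsilon\le2}\big(Q_{t,2^j\epsilon}\big)^{j+1},\qquad g=\epsilon\sum_{t\in\mathcal T}(1-Q_t).$$
Since $d\ge2$, Lemma B.1 gives
$$\log\mathrm{wt}(Q_t)\le O(\sqrt N)\sum_{j\ge0}(j+1)2^{-j(d-1)/4}=O(\sqrt N).$$
The same bound follows for $g$.

If $\mathrm{Diam}\le t$, then $Q_t=1$. If $u=\mathrm{Diam}-t\ge\epsilon$, choose $j$ with $2^j\epsilon\le u<2^{j+1}\epsilon$. Then $Q_t\le4^{-j-1}\le(\epsilon/u)^2$. Hence
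$$0\le\sum_{t<\mathrm{Diam}}Q_t\le1+\sum_{l\ge1}l^{-2}<3,$$
and (1) completes the proof. $\square$

## C The Upper Bound for Bounded Cardinality

**Proposition C.1.** *For every $n\ge1$ there is $g$ with $|g-\mathrm{Diam}|\le4\epsilon$ on nonempty subsets of $V$ with at most $n$ points, and $\log\mathrm{wt}(g)=O(\min\{nL,\sqrt n\,L^{3/2}\})$.*

*Proof.* For $t\in\mathcal T$, let
$$Z_t=\sum_{v\in V}\big(1-\chi_{\{v\}}\big)\big(1-\chi_{\{y\in V:\,|y-v|>t\}}\big).$$
This counts the points of $B$ that are farther than $t$ from some point of $B$. For $|B|\le n$ it lies in $\{0,\dots,n\}$, and it vanishes exactly when $\mathrm{Diam}(B)\le t$. Its weight is at most $4|V|$.

By [5], the OR of $n$ bits is approximated within $\epsilon$ by a real polynomial of degree $O(\sqrt{n\log(1/\epsilon)})$. Symmetrization gives a polynomial $q$ of degree $D\le\min\{n,O(\sqrt{nL})\}$ with $|q(j)-\mathbf 1[j\ge1]|\le\epsilon$ for $j=0,\dots,n$.

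In Newton's expansion $q(x)=\sum_{j\le D}q_j\binom xj$, the coefficient $q_j$ is the $j$-th forward difference at $0$, so $|q_j|\le2^{j+1}$. Also,
$$\mathrm{wt}\binom{Z_t}j\le\prod_{l<j}\frac{4|V|+l}{l+1}\le(4|V|)^j.$$
Thus $\mathrm{wt}(q(Z_t))\le e^{O(DL)}$, and the same bound holds for $g=\epsilon\sum_{t\in\mathcal T}q(Z_t)$. By (1), the error of $g$ is at most $\epsilon+\epsilon^2|\mathcal T|\le4\epsilon$. $\square$
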